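\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Optimal Robustness in\\ Deterministic Learning-Augmented Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cache guided by learned predictions should be optimal when they are correct, safe when they are arbitrary, and cheap to run. The deterministic algorithm \textsc{LARU}~\cite{laru} is $1$-consistent and $O(k)$-robust for a cache of size $k$, using $O(k)$ space and $O(\log k)$ time per request. Its guarantee leaves the robustness constant open and says nothing about intermediate prediction errors.

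We give a deterministic algorithm, \textsc{Ledger}, that is $1$-consistent and \emph{exactly $k$-robust} within the same space and amortized time. If the integer next-request predictions have total absolute error $\eps\cdot\OPT$, its competitive ratio is at most
\[
\min\Bigl\{1+\eps,\ \ \frac{4+\eps}{3},\ \ 2+\frac{(k-2)(\eps-2)}{\lfloor k^2/4\rfloor-2},\ \ k\Bigr\}
\]
for every $k\ge 11$. We prove that \emph{no deterministic $k$-robust algorithm does better at any value of $\eps$}. The third piece has slope $(4+o(1))/k$, whereas we show that the best slope without a robustness requirement is $(1+o(1))/k$. Optimal robustness therefore costs a factor of four in sensitivity to large errors.
\end{abstract}

\section{Introduction}

Inference systems keep key-value states and embedding vectors in scarce GPU memory, and each miss costs a recomputation or a transfer. A learned model can estimate when each item will be needed again. The simplest way to use such estimates is to evict the item predicted to return last, a rule known as \textsc{FPB} (\emph{Follow Prediction Blindly}) or \textsc{BlindOracle}. It is optimal when the predictions are right and can be arbitrarily bad when they are wrong.

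Learning-augmented caching~\cite{lv} asks for three guarantees: \emph{consistency} under perfect predictions, \emph{robustness} under arbitrary ones, and \emph{smoothness} in between. Smoothness is measured against $\eps=\eta/\OPT$, where $\eta$ is the total absolute prediction error.

\paragraph{Existing deterministic algorithms and their limitations.}
No deterministic algorithm is better than $k$-robust~\cite{st}. Chen et al.~\cite{laru} designed \textsc{LARU} for deployment in GPU caches and proved it $1$-consistent and $O(k)$-robust. They give no smoothness bound. Without one, the robustness constant is easy to fix: switch permanently to \textsc{LRU} at the first observed error. A single wrong prediction then disables the predictor, so the real difficulty is to obtain all three guarantees together.

Wei~\cite{wei} obtained smoothness by simulating both \textsc{FPB} and \textsc{LRU} and following the cheaper one. With the analysis of Skachkov et al.~\cite{sk24}, this gives the ratio $2\min\{1+\eps,\,3+3\eps/k,\,k\}$, the best deterministic smoothness bound we know of. It loses a factor of two in both consistency and robustness, and it needs simulated caches. Wei's lower bound $1+\Omega(\min\{\eps/k,k\})$ matches it only up to constant factors.

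\paragraph{Existing randomized algorithms.}
Among $1$-consistent randomized algorithms, robustness has improved from $2H_k+2$~\cite{guard} to $H_k+O(1)$~\cite{rpb} and recently to $H_k$~\cite{sk26}, where $H_k$ is the $k$-th harmonic number. The last result also has optimal smoothness up to constant factors. These bounds hold in expectation on inputs chosen independently of the random bits. The exact robustness in~\cite{sk26} comes from a randomized switch between simulated caches, and does not yield a deterministic algorithm.

\subsection{Our contributions}

Throughout, $k\ge 11$ and $q=\lfloor k^2/4\rfloor$. For $Q\ge q$ define
\begin{equation}\label{eq:f}
f_Q(\eps)=\min\Bigl\{1+\eps,\ \frac{4+\eps}{3},\ 2+\frac{(k-2)(\eps-2)}{Q-2},\ k\Bigr\}.
\end{equation}
Since $q-2\ge3(k-2)$, this function interpolates linearly between $(0,1)$, $(\frac12,\frac32)$, $(2,2)$ and $(Q,k)$, and is constant afterwards.

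\begin{itemize}
\item We present \textsc{Ledger}, a deterministic algorithm that is $1$-consistent, $k$-robust and $f_q(\eps)$-competitive (Theorem~\ref{thm:upper}). It does not know $\eps$ and simulates no other cache. It uses $O(k)$ space and $O(n\log k)$ time on $n$ requests. For $k\ge34$ none of its bounds has an additive constant.
\item We prove that every deterministic $k$-robust algorithm has ratio at least $f_q(\eps)$ for every $\eps$, even if it is allowed additive constants and unlimited time and space (Theorem~\ref{thm:lower}).
\item We determine the leading constant of \textsc{FPB}. Its slope in $\eps$ is at most $1/(k-2)$, improving on $3/k$~\cite{sk24}, and no deterministic algorithm beats $1/(k+1)$. At $\eps=q$, \textsc{FPB} has ratio below $k/4+3$, while every deterministic $k$-robust algorithm has ratio $k$ (Corollary~\ref{cor:price}).
\end{itemize}

The exact curve is for integer predictions. With real-valued predictions, \textsc{Ledger} is within an additive $1/3$ of the optimal ratio (Appendix~\ref{app:real}).

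\section{Preliminaries}

The cache holds $k$ items of equal size and starts empty. One item is requested at each time $t=1,\dots,n$. On a miss the item is loaded, and one item is evicted if the cache is full. The cache changes in no other way. We write $\ALG$ for the number of misses of an algorithm and $\OPT$ for the minimum over all offline schedules.

Let $y_t$ be the next time at which the item of request $t$ is requested, or $n+1$ if there is none. Request $t$ arrives with an integer prediction $h_t$ of $y_t$, and $\eta=\sum_t|h_t-y_t|$. An algorithm is \emph{$1$-consistent} if $\ALG=\OPT$ whenever $\eta=0$, and \emph{$R$-robust} if $\ALG\le R\cdot\OPT$ on every input. Our algorithms replace $h_t$ by $\max\{h_t,t+1\}$. This cannot increase $\eta$, so in the upper bounds we assume $h_t\ge t+1$.

An item is represented by the index of its latest request, called its \emph{entry}. The item requested at time $t$ keeps its old entry until the request has been served. Entries are ordered by prediction, with ties broken as in \textsc{LRU}:
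\[
i\succ j\iff h_i>h_j,\quad\text{or}\quad h_i=h_j\text{ and }i<j.
\]
By \textsc{FPB} we mean the rule that evicts the $\succ$-largest cached entry.

We distribute the error over time. Entry $i$ is \emph{low at $s$} if $h_i\le s$, and \emph{high at $s$} otherwise. It is \emph{wrong at $s$} if $h_i\le s<y_i$ or $y_i\le s<h_i$. Let $e_s$ count the indices $i\in\{1,\dots,n\}$ that are wrong at $s$, and put $\eta_I=\sum_{s\in I}e_s$ for a time interval $I$. Entry $i$ is wrong at exactly $|h_i-y_i|$ times. Hence the values $\eta_I$ over disjoint intervals sum to at most $\eta$.

\section{The \textsc{Ledger} algorithm}

\textsc{Ledger} alternates between \emph{follow stages}, which run \textsc{FPB} on a limited credit, and \emph{repay stages}, which run a marking rule until the credit is restored. We analyze the two kinds of stage and then combine them.

\paragraph{Charging misses to prediction error.}
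The first lemma bounds \textsc{FPB} from an arbitrary starting cache. Its proof keeps a matching between two caches, as in~\cite{wei,sk24}, and for $\delta=0$ inequality~\eqref{eq:one} is essentially the bound $\OPT+\eta$ of~\cite{sk24}. The new step is to count wrong entries against a sliding window of misses.

\begin{lemma}\label{lem:fpb}
Suppose that \textsc{FPB} and some other schedule serve an interval $I$, starting from full caches $A$ and $B$ with $|A\setminus B|=\delta$. Let them miss $m$ and $o$ times, respectively. Then
\begin{align}
m&\le o+\delta+\eta_I,\label{eq:one}\\
wm&\le(2w-2)(o+\delta)+\eta_I+\tbinom w2&&\text{for every integer }w\in[3,k-2],\label{eq:int}\\
\eta_I&\ge 2o+w\,(m-2o-2\delta-k/2)&&\text{for every real }w\in[3,k-2].\label{eq:real}
\end{align}
\end{lemma}

\begin{proof}
Let $A$ and $B$ denote the evolving caches. Call the members of $B\setminus A$ \emph{holes} and those of $A\setminus B$ \emph{spares}. The two sets have equal size. We maintain a partial matching of holes $v$ to spares $z$ with $v\succ z$, initially empty. A pair is dissolved when either member stops being a hole or a spare. At each time, $B$ moves first and $A$ second.

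\emph{Step 1: the moves of $A$.}
When $A$ misses, the requested entry is a hole. The miss is \emph{free} if this hole is unmatched. Otherwise it is \emph{charged}, and the partner of the hole is its \emph{witness}. Remove the hole. At least one spare is now unmatched. Let $p$ be the entry that $A$ evicts.
\begin{itemize}
\item If $p\in B$, then $p$ becomes a hole. Match it to any unmatched spare.
\item If $p$ is a matched spare, rematch its partner to any unmatched spare.
\item If $p$ is an unmatched spare, form no pair.
\end{itemize}
The new pair is valid because $p$ was largest in $A$. The number of unmatched holes falls by one at a free miss and is unchanged at a charged miss.

\emph{Step 2: the moves of $B$.}
Suppose that $B$ misses on $x$ at time $t$ and evicts $z$. At most one new unmatched hole $v$ appears: $x$ itself if $x\notin A$, and otherwise the partner of the former spare $x$, if it had one. If $z\in A$, then $z$ becomes a new spare.

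Call this miss \emph{tight} if $x$ was a witness at time $t-1$. We take one further action if the miss is tight, $v$ exists and $z\in A$. Let $p$ be the entry that $A$ evicted at time $t-1$. Either $v=x=p$, or $v$ was matched to $x$ at time $t-1$. In both cases $v\succeq p$. If $p\succ z$, match $v$ to $z$. Otherwise leave them unmatched and call $z$ \emph{special}.

Let $\Delta_t\le1$ be the net change in the number of unmatched holes during the move of $B$. If there are $F$ free and $W$ charged misses, then
\begin{equation}\label{eq:free}
m=F+W,\qquad F\le\delta+\sum_t\Delta_t\le\delta+o.
\end{equation}
At a charged miss at time $t$, either the requested entry is high at $t$ or its witness is low at $t$. The entry in question is then wrong at $t$. So $W\le\eta_I$, which proves~\eqref{eq:one}.

The construction has three further properties.
\begin{enumerate}
\item[(P1)] When a pair is formed, its hole is $\succeq$ the entry most recently evicted by $A$.
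\item[(P2)] Every partner of a special entry $z$ has prediction at least $h_z+1$.
\item[(P3)] Special entries that are in $A$ simultaneously have distinct predictions.
\end{enumerate}
Property (P1) is immediate. If $z$ becomes special at time $t$, it exceeds the entry evicted at $t-1$. So $z$ is the entry $t-1$, and it exceeds all older entries in $A$. Any entry of $A$ that later exceeds $z$ is younger, and by the tie-breaking rule has a strictly larger prediction. This gives (P3), because the younger of two special entries in $A$ exceeds the older. It also gives (P2), because $z$ receives a partner $v'$ only when $A$ evicts some $p'$ with $v'\succeq p'\succ z$.

\emph{Step 3: one window.}
Fix an integer $w\in[3,k-2]$ and a time $s\in I$. In this step, low, high and wrong refer to $s$. Let $J=[s-w+1,s]\cap I$, and define:
\begin{itemize}
\item $W_s$, the number of charged misses in $J$;
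\item $D_s$, the set of entries $z$ with $y_z\le s$ that witness a miss on a low entry in $J$;
\item $Z_s$, the set of special entries $z$ with $h_z=s<y_z$, all of which are wrong.
\end{itemize}
We claim that
\begin{equation}\label{eq:window}
W_s\le e_s+|D_s|-|Z_s|.
\end{equation}

Suppose first that $A$ evicts a low entry during $J$, and consider the last such eviction. All $k$ entries cached just before it are low. Apart from the one evicted, each is either hit by time $s$ or is wrong. If $A$ has $H$ hits in $J$, this gives at least $k-1-H$ wrong entries, and by (P3) at most one of them is in $Z_s$. Hence $e_s-|Z_s|\ge k-2-H\ge|J|-H\ge W_s$.

Now suppose that all evictions of $A$ in $J$ are high. A high entry that is missed in $J$ is wrong. Consider the charged misses on low entries. By (P1), all their pairs were already in the matching just before the turn of $A$ at the first time of $J$. Their witnesses are therefore distinct. Each witness is low, so it is wrong or lies in $D_s$, and by (P2) it is not in $Z_s$. This proves~\eqref{eq:window}.

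\emph{Step 4: all windows.}
For a spare $z$, let $\gamma(z)$ be its contribution to $\sum_{s\in I}(|D_s|-|Z_s|)$. Using brackets for indicators, we claim that
\begin{equation}\label{eq:gamma}
\gamma(z)\le w-2+[B\text{ has a tight miss at }y_z]-[z\text{ is special}].
\end{equation}
If $y_z\notin I$, then $\gamma(z)\le0\le w-3$. So let $y_z\in I$. Membership in $D_s$ requires $y_z\le s\le t+w-1$, where $t<y_z$ is a time at which $z$ is a witness. Thus $s$ lies among the $w-2$ times starting at $y_z$, or among the $w-1$ such times if the miss at $y_z$ is tight. If $z$ is special and $h_z\ge y_z$, then (P2) excludes $s=y_z$. If $z$ is special and $h_z<y_z$, then $h_z\in I$, because $h_z\ge z+1$ and $z$ became special at time $z+1\in I$. In that case $z\in Z_{h_z}$. This proves~\eqref{eq:gamma}.

Each charged miss lies in $w$ windows, except near the end of $I$, so $\sum_sW_s\ge wW-\binom w2$. Every spare is one of the $\delta$ initial ones or is created by a miss of $B$. Combining \eqref{eq:free}--\eqref{eq:gamma} gives
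\[
wm\le\eta_I+\tbinom w2+(2w-2)\delta+\sum_{t:\,B\text{ misses}}c_t,
\]
where
\[
c_t=w\Delta_t+(w-2)[\text{a spare is created}]+[\text{the miss is tight}]-[\text{a special entry is created}].
\]
If the miss is not tight, or creates a special entry, then $c_t\le2w-2$. Any other miss has $\Delta_t\le0$ or creates no spare, so $c_t\le w+1\le 2w-2$. This proves~\eqref{eq:int}. Inequality~\eqref{eq:real} follows for $w=3$ and $w=k-2$, and it is linear in $w$.
\end{proof}

\paragraph{Design of \textsc{Ledger}.}
A follow stage needs a cheap estimate of the offline cost, and we use the classical one of Fiat et al.~\cite{fiat}. Divide the stage greedily into \emph{phases}, each a maximal interval with at most $k$ distinct items. A request is \emph{clean} if its item was requested neither earlier in its phase nor in the previous phase. For the first phase, the starting cache plays the role of the previous phase.

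\begin{lemma}[cf.~\cite{fiat}]\label{lem:clean}
Suppose a follow stage, or a prefix of one, starts from cache $A$ and has $C$ clean requests. Some schedule starting from $A$ misses at most $C$ times. If a schedule starts from a full cache $B$ and misses $o$ times, then $C\le2o+|A\setminus B|$.
\end{lemma}
\begin{proof}
For the first claim, serve each clean request by evicting an item of the previous phase that is not requested in the current one. For the second, let phase $j$ contain $C_j$ clean requests and $o_j$ misses of the schedule. Phases $j-1$ and $j$ together contain $k+C_j$ distinct items, so $C_j\le o_{j-1}+o_j$ for $j\ge2$. Also $C_1\le o_1+|B\setminus A|$. Sum over $j$.
\end{proof}

A repay stage is divided into \emph{rounds}. An item is \emph{marked} once it has been requested in the current round. On a miss we evict the $\succ$-largest unmarked entry, the basic step of \textsc{PredictiveMarker}~\cite{lv}. Rounds can be shorter than phases. Let $M_j$ be the set of items requested in round $j$, with $M_0=\emptyset$. Round $j$ is the longest interval for which
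\begin{equation}\label{eq:round}
|M_j|\le k\qquad\text{and}\qquad|M_{j-1}\cup M_j|\le k+1.
\end{equation}
The first condition guarantees an unmarked cached item at every miss. The second limits the misses on items that were absent when the round began. As a result, consecutive expensive rounds require large errors.

\begin{lemma}\label{lem:repay}
Suppose a repay stage $I$ has $E\ge1$ rounds, the last possibly cut short by the end of the input, and $m$ misses. Put $S=kE-m$ and $\lambda=(3k+2)/4$. Then $S\ge0$, every schedule misses at least $E-1$ times in $I$, and
\[
\eta_I\ge q(E-1)-\lambda S.
\]
\end{lemma}
\begin{proof}
Marked items are not evicted, so round $j$ has $r_j\le|M_j|$ misses. Put $a_j=|M_j|-r_j\ge0$ and $u_j=k-|M_j|\in[0,k-1]$. Then $S=\sum_j(a_j+u_j)\ge0$.

Let $s_j$ be the first time of round $j$. If round $j<E$ ends because of the first condition in~\eqref{eq:round}, then $[s_j,s_{j+1}]$ contains $k+1$ distinct items, which forces a miss in $(s_j,s_{j+1}]$. Otherwise $j\ge2$ and $[s_{j-1},s_{j+1}]$ contains $k+2$ distinct items, which forces two misses in $(s_{j-1},s_{j+1}]$. By induction, every schedule misses at least $j-1$ times in $(s_1,s_j]$.

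Fix $j\ge2$ and write $r,a,u,u'$ for $r_j,a_j,u_j,u_{j-1}$. Let the misses of the round occur at $t_1<\dots<t_r$ and evict $p_1,\dots,p_r$. The set of unmarked cached entries only shrinks, so $p_1\succ\dots\succ p_r$. The cache contains $M_{j-1}$ when the round begins. By~\eqref{eq:round}, at most $u'+1$ misses are on items that were absent at that time.

If $p_i$ is high at $t_i$, so are $p_1,\dots,p_{i-1}$. At least $i-1-u'$ of them have been requested by time $t_i$, and these are wrong at $t_i$. If $p_i$ is low at $t_i$, so are $p_{i+1},\dots,p_r$ and the $u$ unmarked entries that stay cached to the end of the round. None of these $r-i+1+u$ entries has been requested by time $t_i$, so all are wrong at $t_i$. With $L=r+u-u'=k-a-u'$ and $\ell=i-1-u'$, we obtain
\[
e_{t_i}\ge\min\{\ell,L-\ell\}\qquad\text{for }1\le\ell\le L-1-u.
\]
The sum of $\min\{\ell,L-\ell\}$ over $1\le\ell\le L-1$ is $\lfloor L_+^2/4\rfloor$, where $L_+=\max\{L,0\}$. The terms omitted above total at most $\sum_{i=1}^u\min\{i,k-i\}$. Lowering a positive integer $x$ by one lowers $\lfloor x^2/4\rfloor$ by $\lfloor x/2\rfloor$. Applying this from $x=k$ down to $L_+$ gives
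\[
\sum_{i=1}^re_{t_i}\ge q-\frac{ak}2-\sum_{i=1}^{u'}\frac{k-i+1}2-\sum_{i=1}^u\min\{i,k-i\}.
\]
Sum over $j=2,\dots,E$, and use $k/2\le\lambda$ and $\frac{k-i+1}{2}+\min\{i,k-i\}\le\lambda$.
\end{proof}

Roughly, each unit of credit lost in a follow stage certifies $k-2$ units of error, while each unit regained in a repay stage forgoes at most $\lambda<k-2$. If the stages are long enough, the difference pays for switching. It suffices to take
\[
T=\Bigl\lceil\frac{22k^2}{k-10}\Bigr\rceil=O(k).
\]

\begin{algorithm}[ht]
\caption{\textsc{Ledger}}\label{alg}
\begin{algorithmic}[1]
\STATE Serve requests until the cache $A$ is full
\STATE $\mathit{mode}\gets\textsc{Follow}$;\ \ $\mathit{credit}\gets\min\{T,k^2-2k\}$;\ \ $M'\gets A$;\ \ $M\gets\emptyset$
\FOR{each further request, to item $x$ at time $t$}
  \IF{$\mathit{mode}=\textsc{Follow}$ and $|M\cup\{x\}|>k$}
    \STATE $M'\gets M$;\ \ $M\gets\emptyset$
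  \ELSIF{$\mathit{mode}=\textsc{Repay}$ and ($|M\cup\{x\}|>k$ or $|M'\cup M\cup\{x\}|>k+1$)}
    \IF{$\mathit{credit}\ge T+3k$}
      \STATE $\mathit{mode}\gets\textsc{Follow}$;\ \ $\mathit{credit}\gets T$;\ \ $M'\gets A$;\ \ $M\gets\emptyset$
    \ELSE
      \STATE $\mathit{credit}\gets\mathit{credit}+k$;\ \ $M'\gets M$;\ \ $M\gets\emptyset$
    \ENDIF
  \ENDIF
  \IF{$\mathit{mode}=\textsc{Follow}$ and $x\notin M'\cup M$}
    \STATE $\mathit{credit}\gets\mathit{credit}+2$
  \ENDIF
  \IF{$x\notin A$}
    \STATE Evict the $\succ$-largest entry of $A$ in mode \textsc{Follow}, or of $A\setminus M$ in mode \textsc{Repay}
    \STATE Load $x$;\ \ $\mathit{credit}\gets\mathit{credit}-1$
  \ENDIF
  \STATE Add $x$ to $M$ and record its entry $t$ with prediction $\max\{h_t,t+1\}$
  \IF{$\mathit{mode}=\textsc{Follow}$ and $\mathit{credit}=0$}
    \STATE $\mathit{mode}\gets\textsc{Repay}$;\ \ $\mathit{credit}\gets k$;\ \ $M'\gets\emptyset$;\ \ $M\gets\emptyset$
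  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm description.}
In Algorithm~\ref{alg}, the sets $M$ and $M'$ hold the items of the current and previous phase or round. Every miss costs one credit. A follow stage earns two credits per clean request and stops when its credit reaches zero. A repay stage earns $k$ credits per round, so its credit is the quantity $S$ of Lemma~\ref{lem:repay}. It stops at the first round boundary with $S\ge T+3k$. In particular, $S\le T+4k$ always holds.

\begin{theorem}\label{thm:upper}
For every $k\ge11$, \textsc{Ledger} is $1$-consistent and $k$-robust. On every nonempty input its cost satisfies
\[
\ALG\le f_q(\eta/\OPT)\cdot\OPT+b_0,
\]
where $b_0$ is an absolute constant. For $k\ge34$ the bound holds with $b_0=0$.
\end{theorem}

\begin{proof}
If the cache never fills, then $\ALG=\OPT$. Otherwise fix an optimal schedule. It and \textsc{Ledger} both pay $k$ for the initial fill and then hold the same cache. For a stage $I$, let $m$ and $o$ be the misses of \textsc{Ledger} and of this schedule, and let $\delta\le k$ be the initial difference of their caches. The first stage has $\delta=0$.

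\emph{Consistency.}
Let $\eta=0$. On any prefix of the first stage, apply~\eqref{eq:one} to the schedule from the first part of Lemma~\ref{lem:clean}. This gives $m\le C$, so the credit stays positive and the stage never ends. Applying~\eqref{eq:one} to the optimal schedule now gives $\ALG=\OPT$.

\emph{Robustness.}
Let $\Gamma$ be the cost of \textsc{Ledger} so far minus $k$ times that of the optimal schedule. After the fill, $\Gamma=k-k^2$. A follow stage with initial credit $c$ has $m\le2C+c\le4o+2\delta+c$ by Lemma~\ref{lem:clean}, so it raises $\Gamma$ by at most $2\delta+c$. A repay stage has $m=kE-S\le ko+k-S$ by Lemma~\ref{lem:repay}, so it raises $\Gamma$ by at most $k-S$.

The first follow stage has $c\le k^2-2k$ and thus ends with $\Gamma\le-k$. A repay stage that begins with $\Gamma\le-k$ ends with $\Gamma\le-S\le0$. If another follow stage begins, then $S\ge T+3k$. That stage adds at most $T+2k$, so it again ends with $\Gamma\le-k$. By induction, $\Gamma\le0$ at the end of the input.

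\emph{Smoothness.}
Let $w^*=(q-2)/(k-2)$, which lies in $[3,k/2]$. It remains to prove $\ALG\le\alpha\,\OPT+\beta\eta+b_0$ for $(\alpha,\beta)=(1,1)$ and for $(\alpha,\beta)=(2-2/w,\,1/w)$ with $w\in\{3,w^*\}$. All three pairs satisfy
\begin{equation}\label{eq:pairs}
\alpha\ge1,\qquad\alpha+2\beta\ge2,\qquad\alpha+\beta q\ge k,\qquad\beta(k-2)\ge1,\qquad\beta\lambda\ge1.
\end{equation}
Define the \emph{excess} of a stage as $m-\alpha o-\beta\eta_I$. The initial fill contributes at most $-(\alpha-1)k\le0$. By \eqref{eq:one} or \eqref{eq:real}, every follow stage has excess at most $5k/2$.

Consider a follow stage that starts with credit $T$ and exhausts it, so that $m=2C+T$. Take the cheaper, on this stage, of the optimal schedule and the schedule of Lemma~\ref{lem:clean}. It has $o'\le\min\{o,C\}$ misses, so $d=m-2o'\ge T$. Inequality~\eqref{eq:real} with $w=k-2$ gives $\eta_I\ge2o'+(k-2)(d-5k/2)$. By~\eqref{eq:pairs}, the excess of the stage is at most
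\begin{equation}\label{eq:follow}
d-\beta(k-2)(d-5k/2)\le T-\beta(k-2)(T-5k/2).
\end{equation}
For a repay stage, Lemma~\ref{lem:repay} and~\eqref{eq:pairs} give $\alpha o+\beta\eta_I\ge k(E-1)-\beta\lambda S$. Since $m=kE-S$, its excess is at most
\begin{equation}\label{eq:repay}
k+(\beta\lambda-1)S\le k+(\beta\lambda-1)(T+4k).
\end{equation}
Call a follow stage together with a nonempty repay stage after it a \emph{cycle}. Adding \eqref{eq:follow} and \eqref{eq:repay}, a cycle that starts with credit $T$ has excess at most
\[
-3k-\beta\Bigl(\frac{(k-10)T}{4}-\frac{k(11k-6)}2\Bigr)\le-3k.
\]

After the fill, the input consists of cycles and at most one final follow stage. If $k\ge34$, then $T\le k^2-2k$, so every cycle starts with credit $T$. If there is a cycle, it pays for the final stage. If there is none, the only stage has $\delta=0$. By \eqref{eq:one}, \eqref{eq:int} and \eqref{eq:real}, its excess for the three pairs is at most $0$, $1$ and $k/2$, respectively. Since $w^*\ge4$, each is at most $(\alpha-1)k$, and the fill pays for it.

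If $11\le k\le33$, only the first cycle and the final stage can have positive excess. By~\eqref{eq:repay} and the bound $5k/2$, both are bounded by an absolute constant.
\end{proof}

\textsc{Ledger} stores the cached entries, two sets of at most $k$ item names and a few counters, which is $O(k)$ words. Keep the cached entries inside and outside $M$ in two balanced search trees ordered by $\succ$, and keep a counter for $|M'\cup M|$. A request then takes $O(\log k)$ time apart from resets. Emptying $M$ is charged to the requests that filled it. Copying $A$ to $M'$ happens once per follow stage, and each copy is preceded by at least $k$ new requests. The total time is $O(n\log k)$.

\section{Optimality of \textsc{Ledger}}

To make the lower bound insensitive to additive constants, define
\[
CR_\eps(\ALG)=\lim_{N\to\infty}\ \sup\Bigl\{\frac{\ALG}{\OPT}:\ \text{inputs with }\OPT\ge N\text{ and }\eta\le\eps\cdot\OPT\Bigr\}.
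\]
For large errors, our adversary requests the absent item, as in~\cite{st,wei}. The additional observation is that a $k$-robust algorithm must then behave almost like a marking algorithm. This makes the requests much easier to predict.

\begin{theorem}\label{thm:lower}
Let $k\ge11$ and $\eps\ge0$. Every deterministic online algorithm has $CR_\eps\ge f_{k(k-1)}(\eps)$. If it satisfies $\ALG\le R\cdot\OPT+b$ on all inputs, for constants $R\ge k$ and $b$, then also
\[
CR_\eps\ge f_{q+3k(R-k)}(\eps).
\]
In particular, $R=k$ implies $CR_\eps\ge f_q(\eps)$.
\end{theorem}

\begin{proof}
We use $k+1$ items. A \emph{sweep} of a set requests each of its items once, and a \emph{full sweep} covers all $k+1$. After the first full sweep, exactly one item is absent from the algorithm's cache at any time. The algorithm is deterministic, so the input may depend on this item. Terms $O(1)$ may depend on $k$, $R$ and $b$.

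The input is built from \emph{blocks}. Each block is preceded by a full sweep with predictions $h_t=t+1$, and is followed by a full sweep. A block with parameter $N$ \emph{realizes} $(x,c)$ if
\begin{itemize}
\item the algorithm misses at least $cN-O(1)$ times in it;
\item an offline schedule misses at most $N+O(1)$ times in it;
\item the predictions in it and in the preceding sweep have total error at most $xN+O(1)$.
\end{itemize}
In a block made of repetitions, the last repetition predicts as if another one followed. This adds $O(1)$ error.

\emph{The point $(0,1)$.}
Make $kN$ requests in cyclic order, with $h_t=t+k+1$. Any $k+1$ consecutive requests force a miss among the last $k$ of them. Belady's rule~\cite{belady} misses at most once in any $k$ consecutive requests.

\emph{The point $(\frac12,\frac32)$.}
Use $N$ repetitions. Each has a designated pair of items, and $X$ is a sweep of the other $k-1$. The repetition is
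\[
X,X,X,\ a,\ g,\ Y,Y,Y,\ a.
\]
Here $a$ and $g$ are the members of the pair, named after the third sweep so that $a$ is absent if either is. The sweep $Y$ is $X$ followed by $g$. The next pair consists of any two items of $X$. At their last requests in this repetition, both are predicted to return at the first $a$-position of the next one. Every other next-request time is determined when its prediction is issued, and is predicted exactly. The error is $1$ per repetition.

The algorithm misses at least three times per repetition. To see this, suppose that each triple of sweeps contains a sweep without a miss, since otherwise we are done. Then the absent item after the $X$-sweeps is in the pair, so the first $a$ is a miss. The item evicted for it is requested in $g,Y$, giving a second miss. After the $Y$-sweeps $a$ is absent, giving a third. An offline schedule starts without $g$. It evicts $a$ to load $g$, and evicts the next repetition's $g$ to load the final $a$. So it misses twice per repetition. Using $\lfloor N/2\rfloor$ repetitions in place of $N$ realizes $(\frac12,\frac32)$.

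\emph{The point $(2,2)$.}
Use $N$ repetitions. Each has a designated pair and a third item $c$, and reads
\[
a,\ c,\ g,\ X,X,X,X.
\]
Again $a$ and $g$ are the members of the pair, with $a$ absent if either is. Now $X$ sweeps all items except $a$ and $c$, with $g$ last. The next pair is $\{a,c\}$, and the next third item is any item of $X$. Both $a$ and $c$ are predicted to return at the first position of the next repetition. All other predictions can again be exact. The error is $2$ per repetition. An offline schedule misses only on $g$, and then evicts the next repetition's $g$.

If the absent item is in the pair when a repetition starts, the algorithm misses on $a$ and later on the item evicted for it. Otherwise, unless this is the first repetition, it missed in all four sweeps of the previous one. It therefore misses at least $2N-2$ times.

\emph{The point $(k(k-1),k)$.}
Request the absent item $kN$ times, with $h_t=t+2$. Every request is a miss, while Belady's rule misses at most $N+O(1)$ times. For each of the $k+1$ items, the gaps $y_t-t$ sum to $kN+O(1)$. All but $O(1)$ gaps are at least $2$. So the error is $(k+1)kN-2kN+O(1)=k(k-1)N+O(1)$.

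\emph{The point $(q+3k(R-k),k)$.}
This block is used only as the first block of the input. Again request the absent item $kN$ times, so that only the error needs to be bounded. Divide the block greedily into $E$ phases of $k$ distinct items, the last possibly incomplete. Call a request a \emph{repeat} if its item occurred earlier in its phase, and let $G$ be the number of repeats. Then $k(E-1)+G\le kN$. On the input that ends with this block, $\ALG\ge kN$ and $\OPT\le E+O(1)$. The hypothesis gives $kN\le RE+O(1)$, and hence
\begin{equation}\label{eq:G}
E\le N+1,\qquad G\le(R-k)N+O(1).
\end{equation}

Let $v(t)$ count the non-repeat requests of the block up to time $t$. For $t$ in phase $j$, predict
\[
h_t=t+L_j-v(t),\qquad\text{where }L_j=jk+1+\lceil k/2\rceil.
\]
Let $g_t$ be the number of repeats in $(t,y_t]$. Each repeat lies in at most $k+1$ such intervals, so $\sum_tg_t\le(k+1)G$. If $y_t$ lies in the block, then
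\[
|h_t-y_t|\le|v(y_t)-L_j|+g_t.
\]
If the request at $y_t$ is a repeat, it lies in phase $j$, and $|v(y_t)-L_j|\le k+\lceil k/2\rceil$. Otherwise $t$ is the last request to its item in phase $j$. Phase $j+1$ opens with the one item missing from phase $j$. The $k$ items of phase $j$ then supply the other $k-1$ non-repeats of phase $j+1$ and the first request of phase $j+2$. So the values $v(y_t)$ for these last requests are distinct members of $\{jk+2,\dots,jk+k+1\}$. This set has median $L_j$, and its distances to $L_j$ sum to $q$.

The remaining $O(1)$ predictions come from the preceding sweep or have $y_t$ beyond the block. Any two consecutive phases contain all items, so each of these has error at most $g_t+O(1)$. The total error is at most
\[
qE+(2k+1+\lceil k/2\rceil)G+O(1)\le qE+3kG+O(1),
\]
and~\eqref{eq:G} gives the required bound.

\emph{Interpolation.}
The case $\eps=0$ is trivial. Let $\eps>0$, and let $Q$ be $k(k-1)$ or $q+3k(R-k)$. If $\eps\ge Q$, use the block for $(Q,k)$ with parameter $N$. Otherwise $(\eps,f_Q(\eps))$ is a convex combination of two consecutive breakpoints, with weights $\mu$ and $1-\mu$. Concatenate their blocks with parameters $\lfloor\mu N\rfloor$ and $\lfloor(1-\mu)N\rfloor$, putting the breakpoint with larger error first.

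Finally, append cyclic requests with $h_t=t+k+1$ until $\OPT=N+K$. For a large enough constant $K$, this is possible and includes a full sweep, since each request raises $\OPT$ by at most one. The appended predictions have error $O(1)$, independently of $K$. So for large $K$ we have $\eta\le\eps N+O(1)\le\eps\cdot\OPT$, while $\ALG\ge f_Q(\eps)N-O(1)$. Let $N\to\infty$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that \textsc{Ledger} has $CR_\eps=f_q(\eps)$ for every $\eps$. We can also compare this curve with what is possible when robustness is dropped.

\begin{corollary}\label{cor:price}
Let $k\ge11$ and $2\le\eps\le k(k-1)$. The infimum of $CR_\eps$ over all deterministic algorithms lies between $2+\frac{\eps-2}{k+1}$ and $2+\frac{\eps-2}{k-2}$, and \textsc{FPB} satisfies the upper bound. At $\eps=q$, \textsc{FPB} has ratio below $k/4+3$, whereas every deterministic $(k+o(k))$-robust algorithm has ratio at least $k-o(k)$.
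\end{corollary}
\begin{proof}
Apply~\eqref{eq:int} after the initial fill, with $\delta=0$ and $w=k-2$. The lower bounds follow from Theorem~\ref{thm:lower}, using $k(k-1)-2=(k-2)(k+1)$.
\end{proof}

\section{Related Work}

The prediction model is due to Lykouris and Vassilvitskii~\cite{lv}. They observed that a long chain of wrongly ordered evictions has quadratic error, and Lemma~\ref{lem:repay} is a sharp form of that observation. Rohatgi~\cite{rohatgi} and Wei~\cite{wei} analyze the error through inversions.

Alternating between a predictive rule and a safe one also appears in~\cite{wei,fr}, and a budget for trusting predictions is used in~\cite{rpb}. Skachkov et al.~\cite{sk26} switch rules after $\Theta(k)$ excess misses. They also absorb an additive constant in the slack of the initial fill, as we do. Their result shows that a randomized algorithm loses at most a constant factor in smoothness by being optimally robust. Corollary~\ref{cor:price} shows that a deterministic algorithm must lose, and identifies the factor.

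Trade-offs between smoothness and other guarantees are known for other online problems~\cite{bp}. For $k$-server on general metrics with predicted moves, exact consistency forces robustness $2k-1$~\cite{kserver}, and a single permanent switch attains it. Appendix~\ref{app:table} compares the deterministic caching algorithms.

\section{Conclusion}

For $k\ge11$ we have determined the best competitive ratio of a deterministic $k$-robust caching algorithm at every level of prediction error. One $1$-consistent algorithm attains the whole curve, within the time and space bounds of \textsc{LARU}.

Our results concern the standard model, in which any cached item can be evicted, and we have not evaluated \textsc{Ledger} in a serving system. The exact curve remains open for $k\le10$, for real-valued predictions, and for robustness $R>k$, where Theorem~\ref{thm:lower} gives a lower bound.

\appendix

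\section{Comparison of Deterministic Algorithms}\label{app:table}

All algorithms below use $O(k)$ space and $O(\log k)$ amortized time per request.

\begin{center}
\small
\begin{tabular}{lccl}
\toprule
\textbf{Algorithm}&\textbf{Consistency}&\textbf{Robustness}&\textbf{Ratio at error $\eps$}\\
\midrule
\textsc{FPB}~\cite{wei,sk24}&$1$&$\infty$&$\min\{1+\eps,\,3+3\eps/k\}$\\
\textsc{BlindOracle\&LRU}~\cite{wei,sk24}&$2$&$2k$&$2\min\{1+\eps,\,3+3\eps/k,\,k\}$\\
\textsc{LARU}~\cite{laru}&$1$&$O(k)$&no error-dependent bound\\
\midrule
\textsc{FPB} (Lemma~\ref{lem:fpb})&$1$&$\infty$&$\min\{1+\eps,\,\frac{4+\eps}{3},\,2+\frac{\eps-2}{k-2}\}$\\
\textsc{Ledger} (Theorem~\ref{thm:upper})&$1$&$k$&$f_q(\eps)$, optimal under $k$-robustness\\
\bottomrule
\end{tabular}
\end{center}

\section{Real-Valued Predictions}\label{app:real}

\begin{corollary}
If \textsc{Ledger} is run on real-valued predictions, Theorem~\ref{thm:upper} holds with $f_q$ replaced by
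\[
\tilde f(\eps)=\min\Bigl\{1+\eps,\ 2+\frac{(k-2)(\eps-1)}{q-1},\ k\Bigr\}\le f_q(\eps)+\frac13.
\]
\end{corollary}
\begin{proof}
For $\theta\in[0,1)$ let $h^\theta_t=\lceil h_t-\theta\rceil$. Since $y_t$ is an integer, the average of $|h^\theta_t-y_t|$ over $\theta$ is $|h_t-y_t|$. It therefore suffices to prove each linear bound for the actual run of \textsc{Ledger}, with the error measured by $h^\theta$.

The order used by the algorithm satisfies $i\succ j\Rightarrow h_i^\theta\ge h_j^\theta$. Lemmas~\ref{lem:fpb} and~\ref{lem:repay} use nothing more about the order, except in the treatment of tight misses. Omit that treatment, so that no entry is special. There are at most $o+\delta$ spares, and each lies in at most $w-1$ sets $D_s$. Then \eqref{eq:free} and \eqref{eq:window} give~\eqref{eq:int} with $2w-1$ in place of $2w-2$. Hence~\eqref{eq:real} holds with its leading term $2o$ replaced by $o$.

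Now repeat the proof of Theorem~\ref{thm:upper} for the pairs $(1,1)$ and $(2-1/w,1/w)$, where $w=(q-1)/(k-2)\in[3,k/2]$. Both satisfy~\eqref{eq:pairs}. Both also satisfy $\alpha+\beta\ge2$, which is what~\eqref{eq:follow} now requires. The second has $\alpha-1\ge1/2$, so the fill again pays for a lone follow stage.

Finally, $\tilde f-f_q$ vanishes outside $[\frac12,q]$, is convex on each of $[\frac12,1]$ and $[1,q]$, and equals $\frac13$ at $\eps=1$.
\end{proof}

\end{document}
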